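# The possible fluctuations of eigenvalues of a self-adjoint polynomial on Haar unitary and finite rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which random variables occur as fluctuation limits of eigenvalues of self-adjoint polynomials on a Haar unitary and finite rank matrices, when the polynomial and the finite rank matrices may be chosen freely. The limits are roots of real-rooted polynomials whose coefficients are homogeneous rational functions of a Gaussian vector. We determine which such polynomials occur jointly on the scales finer than the one on which a multiple eigenvalue first moves. We also determine all limit laws of the largest eigenvalue when its limit is positive. Its upper tail can be heavy from the scale $N^{-2}$ on, and its lower tail from the scale $N^{-5/2}$ on. Finally, we find the heaviest possible tail for each scale and multiplicity, and show that polynomials of degree two already produce every fluctuation pattern, at the eigenvalue zero.

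## 1 Introduction

The fluctuations of isolated eigenvalues of large random matrices depend strongly on the model. They have been computed for spiked covariance matrices [2], deformed Wigner matrices [5] and polynomials in Wigner and spiked matrices [4]. For finite rank matrices rotated by a Haar unitary, the whole limiting spectrum is discrete [9]. Collins, Fujie, Hasebe, Leid and Sakuma [8] studied its fluctuations for the model

$$X=P(A_1U^*,\dots,A_kU^*,UB_1,\dots,UB_\ell).\tag{1.1}$$

Here $P$ is a noncommutative polynomial without constant term and $U=(u_{ij})$ is an $N\times N$ Haar unitary. The matrices $A_i=\widehat A_i\oplus0$ and $B_i=\widehat B_i\oplus0$ are given by fixed $\widehat A_i,\widehat B_i\in M_r(\mathbb C)$.

Apart from $N-2r$ trivial zeros, the eigenvalues of $X$ converge to $2r$ deterministic numbers, which we call the *limiting eigenvalues*. When these are distinct, the fluctuation limits are homogeneous polynomials in Gaussian variables [8, Theorem 1.2]. For $P(A,UBU^*)$ one gets linear combinations of exponential variables on the scale $N^{-1}$. Sakuma and Valeau [18] extended this formula to the orthogonal group, again for distinct limits. For multiple limiting eigenvalues, the examples of [8] contain square roots and the quotient

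$$\frac{|z_{11}z_{22}-z_{12}z_{21}|^2}{|z_{11}|^2+|z_{21}|^2}\tag{1.2}$$

of polynomials in complex Gaussian variables.

These examples suggest an inverse question, which to our knowledge has not been considered: *which random variables occur as fluctuation limits of (1.1)?* For instance, the denominator in (1.2) does not destroy any moment, by the Cauchy–Schwarz inequality, and one may ask whether this is an accident. We study the question for *self-adjoint models*, meaning that $X=X^*$ for all $N\ge2r$ and all unitary $U$. The polynomial $P$, the numbers $r,k,\ell$ and the matrices $\widehat A_i,\widehat B_i$ may be chosen freely, but do not depend on $N$.

We need some terminology. A *form* is a homogeneous polynomial in $x\in\mathbb R^n$. For $\kappa\in\mathbb N=\{1,2,\dots\}$, a polynomial

$$\psi(\tau;x)=\tau^d+c_1(x)\tau^{d-1}+\dots+c_d(x),\qquad d\ge0,$$

is *admissible of weight $\kappa$* if each $c_j\in\mathbb R(x)$ is homogeneous of degree $j\kappa$ (possibly zero) and all roots are real for a.e. $x$. We call it

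- *determinantal* if $\psi=\det(\tau-H(x))$ for a Hermitian matrix $H$ of forms of degree $\kappa$;
- *bounded* if, for some $c$, all roots lie in $[-c|x|^\kappa,c|x|^\kappa]$ for a.e. $x$;
- *bounded below* if, for some $c$, all roots are at least $-c|x|^\kappa$ for a.e. $x$.

Let $x^{(N)}\in\mathbb R^{2r^2}$ list the numbers $\sqrt2\,\Re u_{ij}$ and $\sqrt2\,\Im u_{ij}$ for $i,j\le r$. Then $\sqrt N x^{(N)}$ converges in law to a standard Gaussian vector $g$. A function of $n\le 2r^2$ variables is regarded as a function of $n$ of these coordinates.

Consider a self-adjoint model and a limiting eigenvalue $\mu$ of multiplicity $m$. Classical perturbation theory, recalled in Lemma 2.5, assigns *orders* $\kappa_1\le\dots\le\kappa_m$ in $\mathbb N\cup\{\infty\}$ to the $m$ nontrivial eigenvalues near $\mu$. Those of infinite order equal $\mu$ with probability tending to one. For those of order $\kappa<\infty$, the numbers $N^{\kappa/2}(\lambda-\mu)$ converge in law to the roots of $\psi_\kappa(\,\cdot\,;g)$, jointly in $\kappa$. Here $\psi_\kappa$ is admissible of weight $\kappa$ and has nonzero constant term. We call $\psi_1,\psi_2,\dots$ the *fluctuation polynomials* at $\mu$, and $\kappa_1$ the *leading order*.

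The first theorem says that only the leading order and the next one are constrained.

**Theorem 1.1.** Let $a\in\mathbb N$ and $\mu\in\mathbb R$.

(i) If $\mu$ has leading order $a$ in a self-adjoint model, then $\tau^j\psi_a$ is determinantal for some $j\ge0$, and $\psi_{a+1}$ is bounded. Every determinantal polynomial of weight $a$, other than a power of $\tau$, arises as such a $\tau^j\psi_a$.

(ii) Let $\phi_{a+1},\dots,\phi_b$ be admissible polynomials of weights $a+1,\dots,b$ with nonzero constant terms, and suppose that $\phi_{a+1}$ is bounded. Then there is a self-adjoint model in which $\mu$ has leading order $a$, with $\psi_\kappa=\phi_\kappa$ for $a<\kappa\le b$ and $\psi_\kappa=1$ for $\kappa>b$.

The quotient (1.2) appears at order 2 with leading order 1, so its boundedness is forced. At order 3, every nonzero real rational function that is homogeneous of degree 3 occurs.

The idea of the construction is as follows. The eigenvalues of leading order impose linear constraints on the remaining eigenvectors. We encode a rational function by such constraints, and recover it as a compression or as a Schur complement. If the eigenvalue of interest is to be the largest one, all auxiliary eigenvalues must move downwards. This sign condition leads to a longer list of cases.

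**Theorem 1.2.** Let $\mu>0$ and $\kappa\in\mathbb N$. A probability measure on $\mathbb R$ is the limit law of $N^{\kappa/2}(\lambda_{\max}(X)-\mu)$ for some self-adjoint model if and only if it is the law of the largest root of $\psi(\,\cdot\,;g)$. Here $g$ is a standard Gaussian vector of some dimension, and $\psi$ is an admissible polynomial of weight $\kappa$ and degree $d\ge1$ satisfying the following condition.

| $\kappa$ | condition on $\psi$ |
|---|---|
| $1,\ 2$ | determinantal |
| $3$ | bounded |
| $4$ | bounded below |
| $\ge5$ | none |

The norm of $X$ is bounded by a constant independent of $N$, and all limits found in [8] have finite moments of every order. Nevertheless, Theorems 1.1 and 1.2 give limits without a mean. The heaviest possible tail is determined by the order and the multiplicity.

**Theorem 1.3.** In a self-adjoint model, let $\mu$ have multiplicity $m$, and let $\xi$ be the fluctuation limit of an eigenvalue near $\mu$ of finite order $\kappa$. If $\kappa\le2$ or $m=1$, then $|\xi|\le c|g|^\kappa$ for some $c$. Otherwise

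$$\mathbb P(|\xi|>s)=O\big(s^{-\frac1{(\kappa-2)(m-1)}}\big)\qquad(s\to\infty).$$

For all $\kappa\ge3$ and $m\ge2$, there is a self-adjoint model in which this probability is asymptotic to a positive multiple of $s^{-1/((\kappa-2)(m-1))}$.

This variety does not require polynomials of high degree.

**Theorem 1.4.** (i) Let $X$ be self-adjoint with $\deg P=1$. At a limiting eigenvalue $\mu\ne0$ of multiplicity $m$, all orders equal 1. The limits are the eigenvalues of the scaled GUE matrix $\frac\mu2(Z+Z^*)$, where $Z$ is a standard complex Gaussian $m\times m$ matrix. At $\mu=0$ all orders are infinite.

(ii) Every sequence $(\psi_\kappa)_{\kappa\ge1}$ of fluctuation polynomials of a self-adjoint model also occurs, at the limiting eigenvalue $0$, in a self-adjoint model with $\deg P\le2$ and possibly larger $r,k,\ell$.

The last result contrasts with the linear formula for $P(A,UBU^*)$ in [8, Theorem 1.3].

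**Theorem 1.5.** Let $f\in\mathbb R(y_1,\dots,y_n)$ be nonzero and homogeneous of degree $h\ge3$. There are an integer $r$ and a polynomial $P$ without constant term with the following property. For $A=\operatorname{diag}(1,2,\dots,r,0,\dots,0)$ and $B=\operatorname{diag}(1,0,\dots,0)$, the matrix $P(A,UBU^*)$ is self-adjoint, and its nonzero eigenvalue $\lambda$ of smallest modulus satisfies

$$N^h\lambda\ \overset{\rm law}{\longrightarrow}\ f(\eta_1,\dots,\eta_n),$$

where the $\eta_i$ are independent standard exponential variables.

**Remark 1.6.** Theorem 1.1(ii) does not prescribe $\psi_a$, and we do not determine which $\psi_a$ can accompany given polynomials of higher weight. Recognizing determinantal polynomials is a separate classical problem; see [3, 16].

The direct problem for analytic Hermitian families is treated in [13, 14, 17]. The closest algebraic precedent for our constructions is due to Netzer, Plaumann and Thom [16], who represent real-zero polynomials by symmetric matrices with rational entries. Such matrices have denominators, so they are not of the form (1.1). Our task is to remove the denominators while controlling the orders and signs of all additional eigenvalues.

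Section 2 collects the analytic and algebraic tools. Section 3 contains the general constructions and the proofs of Theorems 1.1–1.3. Section 4 treats the special polynomials of Theorems 1.4 and 1.5.

## 2 Technical tools

We first reduce the model to a deterministic matrix function, which it suffices to study along rays. Put $\widehat U=(u_{ij})_{i,j\le r}$.

**Lemma 2.1.** The law of $\sqrt Nx^{(N)}$ converges to that of $g$ in total variation. Hence, if measurable maps $f_N$ converge to $f$ a.e., then $f_N(\sqrt Nx^{(N)})\to f(g)$ in law.

*Proof.* For $N\ge2r$, the density of $\sqrt N\widehat U$ is proportional to $\det(1-ZZ^*/N)^{N-2r}1_{\|Z\|\le\sqrt N}$; see [7] or [8, Lemma 2.1]. This function tends pointwise to $e^{-\operatorname{Tr}ZZ^*}$ and is at most $e^{-\operatorname{Tr}ZZ^*/2}$ for $N\ge4r$. Dominated convergence gives the first claim. It allows us to replace $\sqrt Nx^{(N)}$ by $g$ in the second. ∎

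By a *family* we mean a real analytic function $H$ near $0\in\mathbb R^n$, with values in Hermitian matrices and with $H(0)=0$. We write $H_j$ for its homogeneous Taylor term of degree $j$.

**Lemma 2.2.** (i) Let $\mu$ be a limiting eigenvalue of multiplicity $m$ of a self-adjoint model. There is a family $H$ of size $m$, independent of $N$, such that the nontrivial eigenvalues near $\mu$ are those of $\mu+H(x^{(N)})$ whenever $x^{(N)}$ is small.

(ii) If $H$ is a polynomial family of size $m$ and $\mu\in\mathbb R$, then $(\mu+H(x^{(N)}))\oplus0_{N-m}$ is a self-adjoint model, for any $r\ge m$ with $2r^2\ge n$.

*Proof.* (i) Let $E=(e_1,\dots,e_r)$ and $W=(E,UE)$. We have $A_iU^*=E\widehat A_i(UE)^*$ and $UB_i=UE\widehat B_iE^*$. Therefore

$$X=WMW^*,\qquad G:=W^*W=\begin{pmatrix}1&\widehat U\\ \widehat U^*&1\end{pmatrix},\tag{2.1}$$

where $M$ is a $2r\times2r$ matrix of polynomials in $x=x^{(N)}$. For small $x$ the map $W$ is injective. Thus $M$ is Hermitian, and the nontrivial eigenvalues are those of $\widetilde X(x)=G^{1/2}MG^{1/2}$.

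The spectral projection $\Pi(x)$ of $\widetilde X(x)$ for the eigenvalues near $\mu$ is analytic. Let $V_0$ be an isometry from $\mathbb C^m$ onto the range of $\Pi(0)$. Put $V=\Pi V_0(V_0^*\Pi V_0)^{-1/2}$ and $H=V^*(\widetilde X-\mu)V$.

(ii) Let $E_{ij}=e_ie_j^*$. For indices at most $r$,

$$E_{ij}=(E_{ij}U^*)(UE_{jj}),\qquad u_{ij}E_{i'j'}=E_{i'i}(UE_{jj'}),\qquad \bar u_{ij}E_{i'j'}=(E_{i'j}U^*)E_{ij'}.$$

Sums and products of these give every $r\times r$ matrix of polynomials in $x^{(N)}$. ∎

For Hermitian matrices depending on a small $t>0$, we write $Y\approx Y'$ if $Y'=T^*YT$ with $T$ square and $T^*T\to1$ as $t\to0$. This is an equivalence relation.

**Lemma 2.3.** If $Y\approx Y'$, their ordered eigenvalues agree up to factors $1+o(1)$. If $Y=(Y_{ij})_{i,j=1,2}$ is an orthogonal block decomposition with $Y_{22}$ invertible and $Y_{22}^{-1}Y_{21}\to0$, then

$$Y\approx(Y_{11}-Y_{12}Y_{22}^{-1}Y_{21})\oplus Y_{22}.$$

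*Proof.* Ostrowski's theorem [12, Theorem 4.5.9] states that, for invertible $T$, we have $\lambda_i(T^*YT)=\theta_i\lambda_i(Y)$ with $\theta_i$ between the extreme eigenvalues of $T^*T$. For the second claim take $T=\begin{pmatrix}1&0\\-Y_{22}^{-1}Y_{21}&1\end{pmatrix}$. ∎

**Lemma 2.4.** Let $H=H_a+H_{a+1}+\cdots$ be a family, where $a\ge0$ and $H_a$ may vanish. Fix $x$. Let $\Pi$ be the orthogonal projection onto $\ker H_a(x)$, let $L$ be the restriction of $H_a(x)$ to the complement, and put $H_a^+=0\oplus L^{-1}$. Then $H(tx)\approx\Sigma(t)\oplus t^a(L+O(t))$, where, on $\ker H_a(x)$,

$$\Sigma(t)=t^{a+1}\Pi H_{a+1}\Pi+t^{a+2}\Pi\big(H_{a+2}-H_{a+1}H_a^+H_{a+1}\big)\Pi+O(t^{a+3}).$$

*Proof.* Apply Lemma 2.3. The blocks are $Y_{22}=t^a(L+O(t))$ and $Y_{21}=t^{a+1}(1-\Pi)H_{a+1}\Pi+O(t^{a+2})$. ∎

The next lemma is a standard consequence of Rellich's theorem: the eigenvalues of an analytic Hermitian matrix function of one real variable can be chosen analytic [13, Chapter II, Theorem 6.1].

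**Lemma 2.5.** For a family $H$ of size $m$ there are $\kappa_1\le\dots\le\kappa_m$ in $\mathbb N\cup\{\infty\}$ with the following property. For a.e. $x$, the eigenvalues of $H(tx)$ are $t^{\kappa_i}(\xi_i(x)+o(1))$ with $\xi_i(x)\neq0$ if $\kappa_i<\infty$, and $0$ if $\kappa_i=\infty$. Moreover:

(i) $\psi_\kappa:=\prod_{\kappa_i=\kappa}(\tau-\xi_i)$ is admissible of weight $\kappa$;

(ii) $\Delta_\kappa:=\prod_{\kappa_i\le\kappa}\xi_i$ is a nonzero form of degree $\delta_\kappa:=\sum_{\kappa_i\le\kappa}\kappa_i$;

(iii) $H_j=0$ for $j<\kappa_1$.

*Proof.* Rellich's theorem gives such expansions for each $x$, with exponents that might depend on $x$. Let $\sigma_j(x)$ be the $j$th elementary symmetric function of the eigenvalues of $H(x)$. It is analytic, so the vanishing order $\nu_j$ of $t\mapsto\sigma_j(tx)$ is the same for a.e. $x$. We have $\nu_j\ge\kappa_1+\dots+\kappa_j$, with equality if $j\in\{0,m\}$ or $\kappa_j<\kappa_{j+1}$. Hence the $\kappa_i$ are the slopes of the lower convex hull of the points $(j,\nu_j)$, and are a.e. constant.

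Suppose that exactly $j$ of them are less than $\kappa$, and let $0\le l\le\deg\psi_\kappa$. The coefficient of $t^{\delta_{\kappa-1}+l\kappa}$ in $\sigma_{j+l}(tx)$ is $\Delta_{\kappa-1}$ times the $l$th elementary symmetric function of the roots of $\psi_\kappa$. It is also a real form of degree $\delta_{\kappa-1}+l\kappa$. This proves (i) and (ii).

Finally, $H$ is Hermitian, so $\|H(tx)\|=O(t^{\kappa_1})$ for a.e. $x$. This gives (iii). ∎

For a model, group the eigenvalues near $\mu$ by decreasing distance from $\mu$, in groups of sizes $\deg\psi_1,\deg\psi_2,\dots$, and sort each group. Lemmas 2.1, 2.2 and 2.5 with $t=N^{-1/2}$ then give the convergence described in the introduction.

We turn to algebra. Below, a *rational matrix of degree $j$* has entries in $\mathbb R(x)$ that are homogeneous of degree $j$. We use Artin's theorem [1]: a real rational function that is nonnegative wherever it is defined is a sum of squares of real rational functions. Part (i) of the next lemma is its matrix version [10]. Part (ii) is the construction of [16, Theorem 3.1], carried out for any weight and for rational coefficients.

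**Lemma 2.6.** (i) A symmetric rational matrix of degree $2j$ that is positive semidefinite a.e. equals $R^TR$ for a rectangular rational matrix $R$ of degree $j$.

(ii) Let $\psi$ be admissible of weight $\kappa$ and degree $d\ge1$. There are symmetric rational matrices $S$ and $\Pi$, of degrees $\kappa$ and $0$, such that $\Pi^2=\Pi$, $S=\Pi S\Pi$, and $\psi$ is the characteristic polynomial of $S$ on the range of $\Pi$.

*Proof.* We set $x_1=1$, work over $\mathbb K=\mathbb R(x_2,\dots,x_n)$, and restore homogeneity at the end.

A symmetric matrix over $\mathbb K$ is congruent over $\mathbb K$ to a diagonal one. If it is positive semidefinite a.e., the diagonal entries are sums of squares by Artin's theorem. The matrix is then of the form $R^TR$, which proves (i).

For (ii), direct sums reduce us to the case where $\psi$ is irreducible over $\mathbb K$. Its roots $\theta_l$ are then real and distinct a.e. The matrix $\mathcal G=(\sum_l\theta_l^{i+j})_{0\le i,j<d}$ has entries in $\mathbb K$. It is a.e. positive definite, being the Gram matrix of a Vandermonde matrix. So $\mathcal G=R^TR$ over $\mathbb K$.

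Let $\mathcal T$ be multiplication by $\tau$ on $\mathbb K[\tau]/(\psi)$, in the monomial basis. Then $\mathcal G\mathcal T=(\sum_l\theta_l^{i+j+1})_{i,j}$ is symmetric. Hence

$$S=R\mathcal T\mathcal G^{-1}R^T\qquad\text{and}\qquad\Pi=R\mathcal G^{-1}R^T$$

are symmetric. The matrix $\Pi$ projects onto the range of the injective map $R$, and we have $S=\Pi S\Pi$ and $SR=R\mathcal T$. ∎

A *pencil* is a real matrix of linear forms. It is *regular* if it is square and its determinant is not identically zero. Given $D\ge1$, let $\omega=x^{\otimes D}/|x|^D$, a unit vector in $(\mathbb R^n)^{\otimes D}$.

Part (ii) of the next lemma is a variant of Bessmertnyĭ's realization theorem; see [19]. In parts (i) and (iii) it is essential that $w\mapsto w\otimes\omega$ is an isometry.

**Lemma 2.7.** (i) For a rational matrix $F$ of degree $0$ there are $D$ and a pencil $K$ such that, a.e., $K(x)$ is surjective and $\ker K(x)=\ker F(x)\otimes\omega$.

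(ii) A square rational matrix $F$ of degree $-1$ equals $\alpha^T\Lambda^{-1}\beta$, for a regular pencil $\Lambda$ and constant real matrices $\alpha,\beta$.

(iii) Let $R$ be a rational $m'\times m$ matrix of degree $2$. There are $D$, a pencil $K$, a regular pencil $\Lambda$ and a real matrix $\Gamma$ of cubic forms such that, a.e.,

$$\ker K=\mathbb R^m\otimes\omega,\qquad \Lambda^{-1}\Gamma(w\otimes\omega)=Rw\otimes\omega\quad(w\in\mathbb R^m).$$

*Proof.* Let the given matrix have $m$ columns. Let $q$ be a common denominator of its entries that is a form of degree $D\ge1$. If $Q$ is a matrix of forms of degree $D+j$, splitting each monomial gives a matrix $[Q]$ of forms of degree $j$ with

$$[Q](w\otimes x^{\otimes D})=Qw.$$

For each multi-index $I\in\{1,\dots,n\}^D$ other than $(1,\dots,1)$, choose one entry $i\ne1$ of $I$. Let $I'$ be obtained by changing this entry to 1. When $x_1\ne0$, the $n^D-1$ equations $x_1v_I=x_iv_{I'}$ determine $v$ from $v_{(1,\dots,1)}$. Their solutions are therefore the multiples of $x^{\otimes D}$. Taking $m$ copies gives a pencil $K_m$ with $m(n^D-1)$ rows and kernel $\mathbb R^m\otimes\omega$. The square pencil

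$$\Lambda_m=\begin{pmatrix}K_m\\x_1[q1_m]\end{pmatrix}\qquad\text{satisfies}\qquad\Lambda_m(w\otimes x^{\otimes D})=\begin{pmatrix}0\\x_1q\,w\end{pmatrix},$$

so it is invertible when $x_1q\ne0$.

For (i), take $\begin{pmatrix}K_m\\x_1[qF]\end{pmatrix}$ and keep a maximal set of rows that are independent over $\mathbb R(x)$.

For (ii), take $\Lambda=\Lambda_m$, $\beta=\begin{pmatrix}0\\1_m\end{pmatrix}$ and $\alpha^T=[x_1qF]$.

For (iii), take $K=K_m$, $\Lambda=\Lambda_{m'}$ and $\Gamma=\begin{pmatrix}0\\x_1[qR]\end{pmatrix}$. ∎

The last lemma is the key to the bounded cases. Its first half is Naimark's dilation argument, performed over $\mathbb R(x)$.

**Lemma 2.8.** Let $S$ be a symmetric rational matrix of degree $\kappa\ge1$ such that $\|S(x)\|/|x|^\kappa$ is essentially bounded. There are an a.e. surjective pencil $K$ and a real symmetric matrix $C$ of forms of degree $\kappa$ such that the compression of $C(x)$ to $\ker K(x)$ is orthogonally equivalent to $S(x)$ for a.e. $x$.

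*Proof.* The matrices $S_j=x_j^\kappa S/\sum_ix_i^{2\kappa}$ have degree $0$ and satisfy $S=\sum_jx_j^\kappa S_j$. Their norms are a.e. at most some constant $c>0$. By Lemma 2.6(i), there are rational matrices $V_{j,\pm}$ of degree $0$ with

$$V_{j,\pm}^TV_{j,\pm}=\frac1{2n}\Big(1\pm\frac{S_j}c\Big).$$

Stack these $2n$ matrices into a column $V$. Let $C_0$ be the diagonal matrix equal to $\pm ncx_j^\kappa$ on the block $(j,\pm)$. Then $V^TV=1$ and $V^TC_0V=S$.

Apply Lemma 2.7(i) to $F=1-VV^T$, and put $C=C_0\otimes1$. The map $w\mapsto Vw\otimes\omega$ is an isometry onto $\ker K$, and it pulls $C$ back to $S$. ∎

## 3 Prescribed fluctuations: general constructions and examples

By Lemma 2.2, necessary conditions may be proved for families, and for existence it suffices to construct polynomial families. Throughout this section, $x$ is fixed outside a null set and $t\to0$.

### 3.1 Higher orders and a proof of Theorem 1.1

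*Proof of Theorem 1.1.* (i) By Lemma 2.5(iii), $H=H_a+H_{a+1}+\cdots$. By Lemma 2.4, the roots of $\psi_a$ are the nonzero eigenvalues of $H_a(x)$. The roots of $\psi_{a+1}$ are the nonzero eigenvalues of $\Pi H_{a+1}(x)\Pi$, whose norm is at most $c|x|^{a+1}$. For the last assertion, take for $H$ the matrix in the determinantal representation.

(ii) Fix $\kappa$ with $\phi_\kappa\ne1$, and let $S$ be given by Lemma 2.6(ii). Its nonzero eigenvalues are the roots of $\phi_\kappa$. We construct a polynomial family with

$$H(tx)\approx t^\kappa S(x)\oplus t^a(L+o(1)),\qquad L\text{ invertible}.\tag{3.1}$$

The first summand has no error term. Thus the zero eigenvalues of $S$ give eigenvalues of infinite order, and the only finite orders are $a$ and $\kappa$. The direct sum of these families and the $1\times1$ family $x_1^a$ then proves (ii).

**The case $\kappa=a+1$.** Since $\phi_{a+1}$ is bounded, Lemma 2.8 provides $K$ and $C$. Put

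$$H=\begin{pmatrix}C&x_1^{a-1}K^T\\x_1^{a-1}K&0\end{pmatrix}.$$

Split the first block into $\ker K(x)$ and its orthogonal complement. The restriction $K'$ of $x_1^{a-1}K(x)$ to the complement is invertible, and

$$H(tx)=t^a\begin{pmatrix}tC_{11}&tC_{12}&0\\tC_{21}&tC_{22}&K'^T\\0&K'&0\end{pmatrix}.$$

Lemma 2.3 applies, with the last two blocks forming $Y_{22}$. The upper left block of $Y_{22}^{-1}$ is zero. The Schur complement is therefore exactly $t^{a+1}C_{11}$, which is orthogonally equivalent to $t^{a+1}S(x)$.

**The case $\kappa\ge a+2$.** By Lemma 2.7(ii), write $-S/(2x_1^{\kappa+1})=\alpha^T\Lambda^{-1}\beta$. Put

$$H=\begin{pmatrix}0&x_1^{a+1}\beta^T&x_1^{\kappa-1}\alpha^T\\x_1^{a+1}\beta&0&x_1^{a-1}\Lambda\\x_1^{\kappa-1}\alpha&x_1^{a-1}\Lambda^T&0\end{pmatrix}.\tag{3.2}$$

The last two block rows and columns form an invertible matrix of degree $a$. The first block column has degree at least $a+1$, so Lemma 2.3 applies. The Schur complement is

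$$-x_1^{\kappa+1}\big(\alpha^T\Lambda^{-1}\beta+(\alpha^T\Lambda^{-1}\beta)^T\big)=S.$$

This proves (3.1). ∎

**Example 3.1.** The Motzkin form $f=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ is nonnegative but is not a sum of squares of polynomials [15]. By Theorem 1.1, $\psi_3=\tau^2-f$ occurs with leading order 1 and with leading order 2. It cannot occur with leading order 3, because $2f=\operatorname{Tr}H_3^2$ would then be a sum of squares.

### 3.2 The largest eigenvalue and a proof of Theorem 1.2

*Proof of Theorem 1.2.* **Necessity.** The assumed convergence implies that $\mu$ is the largest limiting eigenvalue. Let $H$ be its family. By Lemma 2.5, $t^{-\kappa}\lambda_{\max}(H(tx))$ has a limit $\xi(x)\in[-\infty,\infty]$. By Lemma 2.1, the limit law is that of $\xi(g)$, so $\xi$ is finite a.e.

It follows that $\xi_i<0$ a.e. whenever $\kappa_i<\kappa$, and that some $\kappa_i$ is at least $\kappa$. Thus $\xi$ is the largest root of

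$$\psi=\tau^j\psi_\kappa,\qquad j=\#\{i:\kappa_i>\kappa\}.$$

The roots of $\psi$ are the finite limits of the eigenvalues of $t^{-\kappa}H(tx)$.

For odd $l$, the roots of $\psi_l$ change sign under $x\mapsto-x$, so they cannot be negative a.e. Hence no odd order below $\kappa$ occurs. In particular, $H_1=0$ if $\kappa\ge2$.

If $\kappa\le2$, we get $\psi=\det(\tau-H_\kappa)$. For $\kappa=3,4$ we apply Lemma 2.4 with $a=2$. If $\kappa=3$, the roots of $\psi$ are the eigenvalues of $\Pi H_3\Pi$ on $\ker H_2$, so $\psi$ is bounded. If $\kappa=4$, then $H_2\le0$, and $\Pi H_3\Pi=0$ because order 3 is absent. The roots are then the eigenvalues, on $\ker H_2$, of

$$\Pi(H_4-H_3H_2^+H_3)\Pi\ \ge\ \Pi H_4\Pi\ \ge\ -c|x|^4.$$

**Sufficiency.** We look for a polynomial family such that $t^{-\kappa}\lambda_{\max}(H(tx))$ tends to the largest root of $\psi$. Since $\mu>0$, the model of Lemma 2.2(ii) then has the required limit. For $\kappa\le2$, take the matrix in the determinantal representation.

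Let $\kappa\ge3$. Take $S$ and $\Pi$ from Lemma 2.6(ii), and replace $S$ by $S+\frac{\operatorname{Tr}S}{d}(1-\Pi)$. The additional eigenvalues now equal the mean of the roots. So the extreme eigenvalues of $S$ are the extreme roots of $\psi$, and it suffices to achieve

$$H(tx)\approx t^\kappa(S(x)+o(1))\oplus t^2(L+o(1)),\qquad L\text{ negative definite}.\tag{3.3}$$

**The case $\kappa=3$.** Take $K$ and $C$ from Lemma 2.8 and put $H=-K^TK+C$. Lemma 2.4 gives (3.3).

**The case $\kappa=4$.** By Lemma 2.6(i), $S+c|x|^4=R^TR$ for some constant $c$ and a rational matrix $R$ of degree 2. Take $K,\Lambda,\Gamma$ from Lemma 2.7(iii) and put

$$H=\begin{pmatrix}-K^TK-c|x|^4&\Gamma^T\\ \Gamma&-\Lambda\Lambda^T\end{pmatrix}.$$

Here $H_2\le0$, and its kernel consists of the vectors $v=(w\otimes\omega,0)$, for which $|v|=|w|$. The compression of $H_3$ to this kernel vanishes, and

$$v^T(H_4-H_3H_2^+H_3)v=-c|x|^4|w|^2+|\Lambda^{-1}\Gamma(w\otimes\omega)|^2=w^TSw.$$

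Lemma 2.4 gives (3.3).

**The case $\kappa\ge5$.** By Lemma 2.7(ii), write $S/(2x_1^{\kappa+1})=\alpha^T\Lambda^{-1}\beta$. Let $H$ be the matrix of the quadratic form

$$(w,v)\longmapsto-|\Lambda v-x_1^2\beta w|^2+2x_1^{\kappa-1}w^T\alpha^Tv.$$

The substitution $v=v'+x_1^2\Lambda^{-1}\beta w$ has matrix $1+O(t)$ at the point $tx$. It turns the form into

$$w^TSw+2x_1^{\kappa-1}w^T\alpha^Tv'-|\Lambda v'|^2.$$

Lemma 2.3 now gives $L=-\Lambda^T\Lambda$ and the Schur complement $t^\kappa S(x)+O(t^{2\kappa-4})$. Since $2\kappa-4>\kappa$, we obtain (3.3). ∎

**Example 3.2.** For $\kappa\le3$, every limit in Theorem 1.2 has all moments. For $\kappa=4$, its negative part does. On the other hand, for $p,q\in\mathbb N$ the variable

$$\xi=\frac{g_0^{4+2q}}{(g_1^2+\dots+g_p^2)^q}$$

is a limit of $N^2(\lambda_{\max}-\mu)$. Conditioning on $g_0$ gives $\mathbb P(\xi>s)\sim cs^{-p/(2q)}$, so every positive rational tail exponent occurs. For $\kappa\ge5$ the variable $g_2^{\kappa+1}/g_1$ is a limit, and both of its tails are heavy.

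### 3.3 Tails and a proof of Theorem 1.3

An exterior power moves an eigenvalue of any order to within one step of the leading order, where Lemma 2.4 bounds it.

**Proposition 3.3.** In the notation of Lemma 2.5, if $\kappa_i=\kappa<\infty$, then there is a constant $c$ such that

$$|\Delta_{\kappa-2}(x)\,\xi_i(x)|\le c|x|^{\delta_{\kappa-2}+\kappa}\qquad\text{for a.e. }x.$$

*Proof.* Let $j$ be the number of orders that are at most $\kappa-2$, and put $a=\delta_{\kappa-2}+\kappa-1$. The exterior power $H'=\bigwedge^{j+1}H$ is a family. Its eigenvalues are the products of $j+1$ eigenvalues of $H$ with distinct indices. All its orders are at least $\kappa_1+\dots+\kappa_{j+1}\ge a$, so $H'=H'_a+H'_{a+1}+\cdots$ by Lemma 2.5(iii).

Since $i>j$, one eigenvalue of $H'(tx)$ is $t^{a+1}(\Delta_{\kappa-2}\xi_i+o(1))$. By Lemma 2.4, $\Delta_{\kappa-2}\xi_i$ is an eigenvalue of a compression of $H'_{a+1}(x)$, whose norm is at most $c|x|^{a+1}$. ∎

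*Proof of Theorem 1.3.* **Upper bound.** Put $\Delta=\Delta_{\kappa-2}$ and $\delta=\delta_{\kappa-2}$. If $\delta=0$, then $\Delta=1$ and Proposition 3.3 gives $|\xi|\le c|g|^\kappa$. This covers the cases $\kappa\le2$ and $m=1$.

Otherwise $1\le\delta\le(\kappa-2)(m-1)$. We need an elementary sublevel estimate of the type in [6]. Rotate the coordinates so that $\Delta(e_1)\ne0$. On every line parallel to $e_1$, $\Delta$ is a polynomial of degree $\delta$ with leading coefficient $\Delta(e_1)$. Factoring it shows that $\{|\Delta|\le\varepsilon\}$ meets the line in length at most $2\delta(\varepsilon/|\Delta(e_1)|)^{1/\delta}$. This set therefore has volume $O(\varepsilon^{1/\delta})$ in the unit ball. By homogeneity, a uniform point $\theta$ on the sphere satisfies $\mathbb P(|\Delta(\theta)|\le\varepsilon)\le c'\varepsilon^{1/\delta}$ for all $\varepsilon>0$.

Write $g=|g|\theta$, with $|g|$ and $\theta$ independent. Proposition 3.3 yields

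$$\mathbb P(|\xi|>s)\le\mathbb P\big(|\Delta(\theta)|\le c|g|^\kappa/s\big)\le c'c^{1/\delta}\,\mathbb E\big[|g|^{\kappa/\delta}\big]\,s^{-1/\delta}.$$

**Sharpness.** Now let $\delta=(\kappa-2)(m-1)$. Define a symmetric matrix $J$ of size $m-1$ by $J_{ij}=x_1^{\kappa-2}$ if $i+j=m$, $J_{ij}=-x_2^{\kappa-2}$ if $i+j=m+1$, and $J_{ij}=0$ otherwise. Solving $Jv=e_1$ row by row gives $(J^{-1})_{11}=x_2^{(\kappa-2)(m-2)}/x_1^\delta$. By Lemma 2.3, the family

$$H=\begin{pmatrix}0&x_2^{\kappa-1}e_1^T\\x_2^{\kappa-1}e_1&J\end{pmatrix}$$

has $m-1$ eigenvalues of order $\kappa-2$ and one of order $\kappa$. The limit of the latter is $\xi=-g_2^{\kappa+\delta}/g_1^\delta$. Conditioning on $g_2$ and using dominated convergence, we find

$$\mathbb P(|\xi|>s)\sim\sqrt{2/\pi}\ \mathbb E\big[|g_2|^{1+\kappa/\delta}\big]\,s^{-1/\delta}.$$

In the model of Lemma 2.2(ii) with $\mu\ne0$, the multiplicity of $\mu$ is exactly $m$. ∎

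## 4 Special polynomials

### 4.1 The case $\deg P\le2$ and a proof of Theorem 1.4

*Proof of Theorem 1.4.* (i) The matrix $M$ in (2.1) is constant, of the form $\begin{pmatrix}0&\widehat A\\ \widehat A^*&0\end{pmatrix}$. For small $x$ the rank of $X$ equals that of $M$, which proves the claim at $\mu=0$.

Let $\mu\ne0$. By the singular value decomposition, the isometry in the proof of Lemma 2.2 can be taken as $V_0=\frac1{\sqrt2}\begin{pmatrix}V_1\\V_2\end{pmatrix}$ with $r\times m$ isometries $V_1,V_2$. Since $MV_0=\mu V_0$,

$$H_1=\mu V_0^*(G-1)V_0=\frac\mu2\big(V_1^*\widehat UV_2+V_2^*\widehat U^*V_1\big).$$

The matrix $\sqrt NV_1^*\widehat UV_2$ converges in law to $Z$, and $Z+Z^*$ is invertible a.s.

(ii) Let the given sequence occur at $\mu$, and use the notation of (2.1). The Hermitian matrix

$$Y:=G^{1/2}(\widetilde X-\mu)G^{1/2}=GMG-\mu G$$

is polynomial in $x$, and $Y\approx\widetilde X-\mu$ along every ray. It suffices to find a self-adjoint model of degree at most two whose matrix $M'$ in (2.1) satisfies $M'\approx Y\oplus J$, with $J$ constant and invertible. Indeed, the Gram matrix of the new model also tends to the identity, so Lemma 2.3 identifies the fluctuation polynomials.

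**Reduction to an affine matrix.** This step is a version of the usual linearization trick; see for example [11]. Let $Y=Y_0+\dots+Y_D$ be the homogeneous decomposition. Choose matrices $Y'_j$ of complex linear forms with $Y'_j(w\otimes x^{\otimes(j-1)})=Y_jw$. In variables $v_j,y_j\in\mathbb C^{2r}\otimes(\mathbb C^n)^{\otimes j}$, consider the Hermitian form

$$v_0^*Y_0v_0+\Re\sum_{j=1}^Dv_0^*Y'_jv_{j-1}+2\Re\sum_{j=1}^{D-1}y_j^*(v_j-v_{j-1}\otimes x).$$

Its matrix $L$, of size $d\ge 2r$ say, is affine in $x$. In terms of $z_j=v_j-v_{j-1}\otimes x$, the form equals

$$v_0^*Yv_0+2\Re\,(y+\Theta v_0)^*z,$$

where $\Theta$ is a polynomial matrix with $\Theta(0)=0$. The change of variables to $(v_0,z,y+\Theta v_0)$ tends to the identity. Hence $L\approx Y\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Moving the variables into one block.** Write $L=L_0+\Phi+\Phi^*$, where $L_0$ is constant and the entries of $\Phi$ are linear combinations of the $\bar u_{ij}$, $i,j\le r$. For $v,y,w,w'\in\mathbb C^d$ put $v_\pm=(v\pm w)/\sqrt2$. Let $M'$ be the matrix, in the variables $(v,y,w,w')$, of the form

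$$v_+^*L_0v_++4\Re\,v^*\Phi w+2\Re\,y^*v_-+|w'|^2.$$

This form equals

$$v_+^*Lv_++2\Re\,\big(y+(\Phi-\Phi^*)v_+-\Phi v_-\big)^*v_-+|w'|^2.$$

The corresponding change of variables tends to a unitary, so $M'\approx L\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus1$.

**Conclusion.** Define $W$ as in (2.1) with $2d$ in place of $r$, and put $X'=WM'W^*$. The diagonal $2d\times2d$ blocks of $M'$ are constant, and its upper right block is affine in the $\bar u_{ij}$. Thus $X'$ is a linear combination of the following matrices and their adjoints:

$$E_{ij}U^*,\qquad E_{ij}=(E_{ij}U^*)(UE_{jj}),\qquad UE_{ij}U^*=(UE_{ij})(E_{jj}U^*),\qquad\bar u_{ij}E_{i'j'}U^*=(E_{i'j}U^*)(E_{ij'}U^*).$$

All of them have degree at most two. ∎

### 4.2 The case $P(A,UBU^*)$ and a proof of Theorem 1.5

In this model the matrix units $E_{ij}$ with $i\ne j$ are not available. The rank one projection $UBU^*$ takes their place.

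*Proof of Theorem 1.5.* Let $H(y)$ be the matrix (3.2) for $a=1$, $\kappa=h$ and the $1\times1$ matrix $S=f(y)$. Index its rows and columns by $0,\dots,d$, and let $r=\max(n,d)$.

Put $u=Ue_1$ and $Q=UBU^*=uu^*$. For $1\le i\le r$, the projection $p_i=e_ie_i^*$ is a polynomial in $A$. It satisfies $Qp_iQ=y_iQ$, where $y_i=|u_{i1}|^2$. With $p_0=1$, the self-adjoint matrix

$$X=\sum_{i,j=0}^dH_{ij}(y)\,p_iQp_j$$

is therefore a polynomial in $A$ and $Q$ without constant term. We have

$$X=W'\,TH(y)T^*\,W'^*,\qquad W'=(u,e_1,\dots,e_d),\qquad T=\operatorname{diag}(1,u_{11},\dots,u_{d1}).$$

Consider a ray $u_{i1}=tz_i$, and put $\eta_i=|z_i|^2$. Since $W'^*W'\to1$, the nonzero eigenvalues of $X$ agree with those of $THT^*$ up to factors $1+o(1)$. For a.e. $z$, the lower right $d\times d$ block of $THT^*$ is $t^4$ times an invertible matrix, and the off-diagonal blocks are $O(t^5)$. Conjugation by $T$ does not change the Schur complement, which is $f(y)=t^{2h}f(\eta)$.

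By Lemma 2.3, there are $d$ eigenvalues of exact size $t^4$, and the remaining one is $t^{2h}(f(\eta)+o(1))$. It has the smallest modulus because $2h>4$. The claim follows from Lemma 2.1, since the $\eta_i$ are independent standard exponential variables when $z$ is a standard complex Gaussian vector. ∎
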